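# Invertible and Injective Neural Generators Can Be Learned in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Ma and Risteski showed that invertible and injective neural network generators can be learned in Wasserstein distance from polynomially many samples, provided that training succeeds. They left the design of an efficient algorithm open. Algorithms found since then need a single layer, polynomial activations, or random or sparse structure.

We give an algorithm for worst-case weights. Let $G:\mathbb R^k\to\mathbb R^d$ and a left inverse of $G$ be smooth networks of constant depth, bounded spectral norms and arbitrary width. For every fixed $\varepsilon>0$, the algorithm runs in time polynomial in $d$ and returns a generator within Wasserstein distance $\varepsilon\sqrt k$ of the law of $G(Z)$, where $Z$ is standard Gaussian. A mode-collapsed solution is at distance $\Omega(\sqrt k)$. The data may lie on a manifold and have no density. The algorithm only solves least-squares problems with a gradient penalty, and its analysis rests on a new dimension-free polynomial approximation theorem for these distributions. For invertible generators with analytic activations, we also learn in total variation in quasi-polynomial time, and we show that statistical query algorithms cannot make this fully polynomial.

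## 1 Introduction

A deep generative model represents a distribution as the image of Gaussian noise under a neural network. The number of samples needed to learn such a model is now understood in many settings. Much less is known about the running time.

Bai, Ma and Risteski [BMR18] constructed small discriminator classes for invertible and injective generators. They proved that a generator in the class which fools these discriminators is close to the data in Wasserstein distance. They asked for efficient algorithms that reach a small training error, and conjectured that the loss of diversity seen in practice comes from optimization. The main message of this paper is that, for smooth well-conditioned generators of constant depth, any fixed relative Wasserstein accuracy can be reached in polynomial time, whatever the weights are.

### 1.1 Background on learning neural generators

Let $p$ be the law of $G(Z)$, where $Z\sim\mathsf N(0,I_k)$ and $G$ is bi-Lipschitz with constant distortion. Two independent samples are at distance of order $\sqrt k$, so this is the natural scale for the Wasserstein distance. Every distribution supported on $e^{o(k)}$ points is at distance $\Omega(\sqrt k)$ from $p$. This is the mode collapse example of [AGLMZ17], and it shows that memorizing the data does not help. The best Gaussian fit can be equally far. We therefore ask for a distribution $q$, with an efficient sampler, such that
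$$W_2(p,q)\le\varepsilon\sqrt k. \tag{1}$$

Recovering the weights is not possible in general, because layers can cancel and neurons can be duplicated. Estimating the score $\nabla\log p$ is not enough either. When $k<d$ there is no score. When $k=d$, a polynomial of constant degree approximates the score only to a constant relative error, and only under $p$. In high dimension, a sampler driven by such an estimate can leave the typical set of $p$, and the estimate then carries no guarantee.

### 1.2 An approach to efficient learning: generators with an encoder

We assume that an *encoder* exists, that is, a network $\Psi$ with $\Psi(G(z))=z$. The learner is given neither $G$ nor $\Psi$, and recovers neither. For networks of constant depth and bounded spectral norms we prove three results.

- Guarantee (1) can be achieved in time $d^{O_\varepsilon(1)}$ for every $k\le d$ (Theorem 4.1). The running time does not depend on the widths.
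- For invertible generators with analytic activations and polynomial width, total variation error $\varepsilon$ can be achieved in time $\exp(\mathrm{polylog}(d/\varepsilon))$ (Theorem 4.5).
- No statistical query algorithm achieves the second guarantee in time $\mathrm{poly}(d,1/\varepsilon)$ (Proposition 4.6).

These results have limits. The learned generator has a different architecture from $G$, and it is not found by min-max training. We need three bounded derivatives of the activations, whereas [BMR18] need two in the invertible case. Our norm bounds must be constants. Finally, the exponent in Theorem 4.1 grows very quickly as $\varepsilon\to0$.

### 1.3 Design of the learner

The support of $p$ carries a natural diffusion with stationary law $p$. When $k=d$ it is the Langevin diffusion. Started at one typical data point, it comes within distance $\varepsilon\sqrt k$ of $p$ in time $T=O(\log(1/\varepsilon))$. Its endpoint, as a function of the driving noise, is therefore a good generator.

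We learn this function without simulating a trajectory. Starting from the identity map at time $T$, we work backward. Each step fits a polynomial by least squares with a gradient penalty, and then adds a random directional derivative. Every fit uses the real data, so no estimate is evaluated on an approximate sample. Each step is also a contraction, so errors are not amplified.

Two facts drive the analysis. First, polynomials of dimension-free degree approximate *all* functions with bounded Sobolev norm under $p$ (Theorem 3.2). Second, although the drift of the diffusion need not be Lipschitz, it is exponentially close in $M$ to an $O(M)$-Lipschitz field (Lemma B.2).

### 1.4 Related work

Statistical guarantees for neural generators appear in [BMR18, Lia18]. Efficient algorithms are known for one-layer generators [WDS19, LLDD20] and for polynomial activations under structural or smoothed assumptions [LD20, CLLZ22]. For deeper models they are known under random sparse weights [ABGM14] or a hierarchical sparse coding structure [AL21]. To our knowledge, no earlier polynomial-time algorithm handles arbitrary dense weights at every constant depth.

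Without an encoder, and with weights that grow with $d$, learning is hard. There are cryptographic obstructions at constant depth [CLLM22] and statistical query lower bounds for one hidden layer [CLL22]. Our lower bound applies the framework of [DKS17].

Dimension-free polynomial approximation is classical for the Gaussian. It was studied for log-concave measures in [BK25] and proved for strongly log-concave measures in [Biz26]. Our measures can be multimodal and singular. Our proof iterates a Poincaré inequality on centered derivatives, a device used in [AW15, LL22].

Starting a Langevin chain at the data, so that an estimated score remains valid, was analyzed in [KV23]. Theorem 4.5 combines that idea and score matching [Hyv05] with our approximation result. Theorem 4.1 needs a different method because its estimation errors grow with the dimension. Expressing a stochastic flow through its semigroup and gradient goes back to [VK76, LR02], and Galerkin estimates of diffusion generators from data are used in [KNP+20]. Our comparison argument uses a commutator estimate in the style of [DL89].

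## 2 Preliminaries and Notation

An *$(\ell,R)$-network* is a composition of at most $\ell$ layers of arbitrary finite widths, where $R\ge1$. Each layer is one of the following:

- an affine map whose matrix has operator norm at most $R$;
- a map $y\mapsto(\tau_i(y_i))_i$ with $\tau_i\in C^3$ and $|\tau_i'|,|\tau_i''|,|\tau_i'''|\le R$.

The network is *analytic* if also $|\tau_i^{(r)}|\le R^r r!$ for all $r\ge1$. Activations may differ between neurons and may be the identity, so skip connections are allowed.

**Assumption 1.** The distribution $p$ is the law of $X=G(Z)$, where $Z\sim\gamma_k:=\mathsf N(0,I_k)$, $G:\mathbb R^k\to\mathbb R^d$ and $|G(0)|\le R\sqrt k$. There is an $(\ell,R)$-network $\Psi$ with $\Psi\circ G=\mathrm{id}$, and one of the following holds.

- (a) *Injective case:* $G$ is an $(\ell,R)$-network.
- (b) *Invertible case:* $k=d$ and $G$ is an $R$-Lipschitz bijection.

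The bound on $G(0)$ can be arranged by subtracting one sample from the data. The assumption covers both neural generator classes of [BMR18] when the weight matrices and latent variances are well conditioned and the activation $\sigma$ is smooth and bi-Lipschitz. The encoder then consists of pseudo-inverses and $\sigma^{-1}$. It also covers additive coupling flows and uniformly contractive residual flows of constant depth. The functions tanh and softplus are analytic activations, as are the smoothed leaky ReLU $\alpha t+(1-\alpha)\log(1+e^t)$ and its inverse, for $0<\alpha<1$.

We write $\nabla$ for the Jacobian, so gradients are row vectors. Define the matrix fields
$$K=\nabla G,\qquad \Sigma=(K^\top K)^{-1},\qquad A=\Sigma K^\top .$$
Since $(\nabla\Psi\circ G)K=I$, the singular values of $K$ lie between two positive constants. Moreover $AK=I$ and $AA^\top=\Sigma$. If $f$ is a function of the latent variable, then $\nabla f\,A$ is its gradient along the support of $p$.

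The Gaussian divergence of a vector field is $\mathsf d(u)=\langle u,z\rangle-\operatorname{div}u$. We use the following standard facts [Pis86, BGL14, Leh13].

- **(F1)** For $a\ge2$, $\|f-\mathbb Ef\|_{L^a(\gamma_k)}\le C\sqrt a\,\||\nabla f|\|_{L^a(\gamma_k)}$. The same inequality then holds for Lipschitz images of $\gamma_k$.
- **(F2)** Under $\gamma_k$, $\mathbb E[f\,\mathsf d(u)]=\mathbb E[\nabla f\,u]$ and $\mathbb E\,\mathsf d(u)^2\le\mathbb E|u|^2+\mathbb E\|\nabla u\|_F^2$.
- **(F3)** The measure $\gamma_k$ satisfies the log-Sobolev inequality, and $W_2^2(\nu,\gamma_k)\le2\,\mathrm{KL}(\nu\|\gamma_k)$.
- **(F4)** If $B$ is a Brownian motion and $v$ is adapted, the law of $B+\int v\,dt$ has KL divergence at most $\frac12\mathbb E\int|v|^2dt$ from Wiener measure.

**Miscellaneous notation.** Constants $c,C>0$ depend only on $\ell$ and $R$, and may change from line to line. The space of polynomials on $\mathbb R^d$ of degree at most $m$ is $\mathcal P_m$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. An unmarked norm or inner product is that of $L^2$ over the latent variable and all noise variables, with the Frobenius norm on matrices. We put $\|f\|_{H^2}^2=\|f\|^2+\|\nabla f\|^2+\|\nabla^2f\|^2$, and define $H^1$ norms likewise. Running time counts arithmetic operations.

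## 3 Polynomial Approximability for Neural Net Generators

For a polynomial $F$ and a random vector $Y$, let
$$[F]_Y=\max_{r\ge0}\|\mathbb E\nabla^rF(Y)\|_F .$$
We first show that a polynomial in the output of a network is close to a polynomial in its input.

**Proposition 3.1.** *Suppose Assumption 1 holds. Let $h$ be an $(\ell',R')$-network on $\mathbb R^d$, let $s\ge1$ and let $\eta\in(0,1)$. There is $m=m(s,\eta,\ell,R,\ell',R')$ such that every polynomial $F$ of degree at most $s$ admits $Q\in\mathcal P_m$ with*
$$\|F\circ h-Q\|_{H^1(p)}\le\eta\,[F]_{h(X)},\qquad \|Q\|_{H^1(\gamma_d)}\le(2d)^m[F]_{h(X)} .$$
*If $h$ is analytic, then $m$ is at most polynomial in $s$ and $\log(1/\eta)$.*

Replacing each activation by a polynomial does not suffice, because many small biases can add up to a large error. We also modify $F$ at each layer, so that all of its derivatives keep their expectations. The Poincaré inequality then controls the error with no loss in the dimension.

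**Theorem 3.2.** *Suppose Assumption 1 holds and let $\eta\in(0,1)$. There is $m=m(\eta,\ell,R)$ such that every $f\in H^2(\gamma_k)$ admits $Q\in\mathcal P_m$ with*
$$\|Q\circ G-f\|+\|(\nabla Q)\circ G-\nabla f\,A\|\le\eta\|f\|_{H^2},\qquad \|Q\|_{H^1(\gamma_d)}\le(2d)^m\|f\|_{H^2}.$$
*In the invertible case with $\Psi$ analytic, $m\le C\eta^{-C}$.*

In particular, the derivative of $Q$ normal to the support is small. This is why a penalty on the full gradient can detect the tangent spaces of an unknown manifold. The proofs are in Appendix A.

## 4 Efficient Learning of Neural Net Generators

### 4.1 The algorithm

**Algorithm 1.** The parameters are integers $m,N,n$ and numbers $\delta,\kappa\in(0,1)$. Put $\rho=1-\delta^{1/4}$.

1. Draw $x_0,x_1,\dots,x_n\sim p$. Let $\hat p^n$ be the empirical law of $x_1,\dots,x_n$, and let $\hat\mu=\hat p^n+\kappa\gamma_d$.
2. Compute the linear operator on $\mathcal P_m$ given by
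$$\hat S\phi=\arg\min_{\psi\in\mathcal P_m}\ \|\psi-\phi\|_{\hat\mu}^2+\delta\|\nabla\psi\|_{\hat\mu}^2 .$$
3. For $w\in\mathbb R^d$, let $\hat V_w\phi=\hat S\phi+\rho\sqrt{2\delta}\,(\nabla\hat S\phi)\,w$.
4. Output the generator
$$\hat G(w_0,\dots,w_{N-1})=\big(\hat V_{w_0}\cdots\hat V_{w_{N-1}}\mathrm{id}\big)(x_0),$$
where the $w_j\sim\gamma_d$ are independent and the operators act on each coordinate of the identity map.

As a warm-up, take $p=\gamma_d$ with exact moments and $\kappa=0$. Then $\hat S$ fixes constants and divides linear forms by $1+\delta$. Hence
$$\hat G=(1+\delta)^{-N}x_0+\rho\sqrt{2\delta}\sum_j(1+\delta)^{j-N}w_j,$$
which is a discretized Ornstein–Uhlenbeck process started at $x_0$.

### 4.2 Injective and invertible generators in Wasserstein distance

**Theorem 4.1.** *For all $\ell,R$ and $\varepsilon\in(0,1)$ there is a constant $D=D(\varepsilon,\ell,R)$ with the following property. With parameters depending only on $\varepsilon,\ell,R,d$, Algorithm 1 uses at most $(2d)^D$ samples and operations. For every $p$ satisfying Assumption 1, with probability at least $0.9$, the law $q$ of $\hat G$ satisfies*
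$$W_2(p,q)\le\varepsilon\sqrt k .$$
*Sampling from $q$ takes at most $(2d)^D$ operations. In the invertible case with $\Psi$ analytic, $D\le\exp((2/\varepsilon)^C)$.*

In particular, no 1-Lipschitz discriminator separates $p$ from $q$ by more than $\varepsilon\sqrt k$.

The proof compares the algorithm with the latent diffusion
$$dZ_t=b(Z_t)\,dt+\sqrt2\,A(Z_t)\,dB_t,\qquad b_i=-\mathsf d(\Sigma e_i),\qquad Z_0\sim\gamma_k, \tag{2}$$
where $B$ is a Brownian motion in $\mathbb R^d$. The coefficients are $C^1$ and have linear growth, so there is a unique strong solution. Its generator is $f\mapsto-\mathsf d(\Sigma\nabla f^\top)$. Its semigroup $P_t$ is therefore symmetric on $L^2(\gamma_k)$, with Dirichlet form $\|\nabla f\,A\|^2$.

Put $T=N\delta$, $t_j=j\delta$ and $w_j=(B_{t_{j+1}}-B_{t_j})/\sqrt\delta$. Let $S$ and $V_w$ be the operators of Algorithm 1 with $\mu=p+\kappa\gamma_d$ in place of $\hat\mu$. Define
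$$\phi_N=\mathrm{id},\qquad \psi_j=S\phi_{j+1},\qquad \phi_j=V_{w_j}\phi_{j+1},$$
and define $\hat\phi_j$ in the same way from $\hat V$.

**Lemma 4.2 (Mixing from one sample).** *For $T\ge1$, $\ \mathbb E_{z\sim\gamma_k}\mathrm{KL}(P_T(z,\cdot)\|\gamma_k)\le Cke^{-cT}$.*

**Lemma 4.3 (Tracking).** *For $T\ge1$ and $\varepsilon\in(0,1)$, there are $\delta,\eta,m$ depending only on $T,\varepsilon,\ell,R$ such that, with $\kappa=\eta^2(2d)^{-2m}$,*
$$\mathbb E|\phi_0(G(Z_0))-G(Z_T)|^2\le\varepsilon^2k .$$

**Lemma 4.4 (Generalization).** *Let $\zeta\le1/(9N)$, $\kappa d\le1$ and $n\ge(2dm)^{Cm}/(\kappa\zeta)^2$. With probability at least $0.99$, $\ \|(\hat\phi_0-\phi_0)\circ G\|\le CN\zeta\sqrt k$.*

These lemmas are proved in Appendix B.

*Proof of Theorem 4.1.* Condition on the event of Lemma 4.4, which does not involve $x_0$, and write $x_0=G(Z_0)$. Given $x_0$, the vector $\hat\phi_0(x_0)$ has law $q$, and $Z_T$ has law $P_T(Z_0,\cdot)$. Apply Lemma 4.3 with accuracy $\varepsilon/30$. The triangle inequality, (F3) and Lemma 4.2 give
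$$\big(\mathbb E_{x_0}W_2^2(q,p)\big)^{1/2}\le\big(CN\zeta+\varepsilon/30+Ce^{-cT}\big)\sqrt k .$$
With $T=C\log(2/\varepsilon)$ and $\zeta=c\varepsilon/N$, this is at most $\varepsilon\sqrt k/10$. Markov's inequality gives the accuracy claim.

The algorithm only forms, inverts and multiplies matrices of order $\dim\mathcal P_m\le(2d)^m$, which gives the running time. The bound on $D$ in the analytic case is verified at the end of Appendix B.3. ∎

### 4.3 Invertible generators in total variation

**Theorem 4.5.** *Suppose Assumption 1(b) holds, with $\Psi$ analytic and of width at most $(2d)^R$. For $\varepsilon\in(0,1/2)$, there is an algorithm that uses $\exp(C\log^C(2d/\varepsilon))$ samples and operations and, with probability at least $0.9$, outputs a sampler with the same running time whose law $q$ satisfies $\mathrm{TV}(p,q)\le\varepsilon$.*

**Proposition 4.6.** *Let $s\ge2$ be even and $d\ge s^C$. Suppose a statistical query algorithm learns every distribution of Theorem 4.5 with $\ell=R=2$ to total variation error $s^{-Cs}$. Then it makes at least $d^{s+1}$ queries, or a query of tolerance $d^{-\Omega(s)}$.*

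For such algorithms, the exponent of $d$ must therefore grow at least like $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Both proofs are in Appendix C.

## 5 Conclusion

A smooth generator of constant depth that has an encoder can be learned to any fixed relative Wasserstein accuracy in polynomial time, for all weights of bounded norm. Invertibility thus yields efficient algorithms as well as small discriminators. It remains open whether the learned generator can have the architecture of the true one, whether the exponent can be made polynomial in $1/\varepsilon$, and whether the guarantee extends to nonsmooth activations.

## References

- [ABGM14] S. Arora, A. Bhaskara, R. Ge, T. Ma. Provable bounds for learning some deep representations. arXiv:1310.6343.
- [AGLMZ17] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML 2017.
- [Akh56] N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.
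- [AL21] Z. Allen-Zhu, Y. Li. Forward super-resolution. arXiv:2106.02619.
- [AW15] R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. PTRF, 2015.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [Biz26] P. Bizeul. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.
- [BK25] P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
- [BMR18] Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. arXiv:1806.10586.
- [CLL22] S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. arXiv:2205.16003.
- [CLLM22] S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. arXiv:2201.07206.
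- [CLLZ22] S. Chen, J. Li, Y. Li, A. Zhang. Learning polynomial transformations. arXiv:2204.04209.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- [DL89] R. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. Invent. Math., 1989.
- [Hyv05] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. JMLR, 2005.
- [KNP+20] S. Klus, F. Nüske, S. Peitz, J.-H. Niemann, C. Clementi, C. Schütte. Data-driven approximation of the Koopman generator. Physica D, 2020.
- [KV23] F. Koehler, T.-D. Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. 2023.
- [LD20] Y. Li, Z. Dou. Making method of moments great again? arXiv:2003.04033.
- [Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. IHP Probab. Stat., 2013.
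- [Lia18] T. Liang. How well generative adversarial networks learn distributions. arXiv:1811.03179.
- [LL22] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
- [LLDD20] Q. Lei, J. Lee, A. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. ICML 2020.
- [LR02] Y. Le Jan, O. Raimond. Integration of Brownian vector fields. Ann. Probab., 2002.
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
- [VK76] A. Veretennikov, N. Krylov. On explicit formulas for solutions of stochastic equations. Mat. Sb., 1976.
- [Wan11] F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. Ann. Probab., 2011.
- [WDS19] S. Wu, A. Dimakis, S. Sanghavi. Learning distributions generated by one-layer ReLU networks. arXiv:1909.01812.

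## A Proofs for Section 3

In A.1 and A.2, constants may also depend on $\ell'$ and $R'$.

### A.1 Removing one activation layer

**Lemma A.1.** *Let $Y$ be a real $C$-Lipschitz function of a standard Gaussian vector, let $\tau$ be an activation, and let $a\ge2$ and $\theta\in(0,1)$. There is a polynomial $\pi$ of degree at most $\nu=\lceil Ca\theta^{-2}\rceil$ such that*
$$\|\tau'(Y)-\pi'(Y)\|_{L^a}\le\theta,\qquad \|\pi^{(j)}(Y)\|_{L^a}\le\nu^{C\nu}\quad(j\ge1).$$
*If $\tau$ is analytic, one can take $\nu=\lceil Ca\log^2(2/\theta)\rceil$.*

*Proof.* We use two classical facts [Akh56]. A bounded function $f$ on $\mathbb R$ is uniformly within $2\|f^{(r)}\|_\infty\omega^{-r}$ of an entire function $\chi$ of exponential type $\omega$. Such a function satisfies $\|\chi^{(j)}\|_\infty\le\omega^j\|\chi\|_\infty$.

Apply these to $f=\tau'$ to get $\|\tau'-\chi\|_\infty\le\theta/2$. In general take $r=1$ and $\omega=C/\theta$. In the analytic case take $r=\lceil\log(2/\theta)\rceil$ and $\omega=Cr$.

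Let $\pi'$ be the Taylor polynomial of $\chi$ of degree $\nu-1$ at $\mathbb EY$. By (F1), the remainder has $L^a$ norm at most
$$C\omega^\nu(C\sqrt{a\nu})^\nu/\nu!\le C\big(C\omega\sqrt{a/\nu}\big)^\nu .$$
This is at most $\theta/2$ for $\nu=\lceil Ca\omega^2\rceil$ with $C$ large. Bounding the Taylor terms one at a time gives the second claim. ∎

**Lemma A.2.** *Let $Y$ be a $C$-Lipschitz image of a standard Gaussian vector, in any dimension, and let $U=\tau(Y)$ for an activation layer $\tau$. Let $F$ have degree at most $s$ and let $\eta\in(0,1)$. There is a polynomial $\tilde F$ of degree at most $s'=s'(s,\eta)$ such that*
$$\mathbb E\tilde F(Y)=\mathbb EF(U),\qquad \|\nabla(F\circ\tau-\tilde F)(Y)\|\le\eta[F]_U,\qquad [\tilde F]_Y\le e^{s'}[F]_U .$$
*If $\tau$ is analytic, $s'$ is at most polynomial in $s$ and $\log(1/\eta)$.*

*Proof.* Normalize $[F]_U=1$. Put $a=2s+2$. Take $\pi_i$ from Lemma A.1 for each coordinate, with $\theta$ to be chosen, and let $U'=\pi(Y)$. Let $F^*$ be the polynomial of degree at most $s$ with
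$$\mathbb E\nabla^jF^*(U')=\mathbb E\nabla^jF(U),\qquad 0\le j\le s. \tag{3}$$
It exists because these equations are triangular in the coefficients, starting from the top degree. Set $\tilde F=F^*\circ\pi$. The case $j=0$ of (3) is the first claim.

*The error.* For $0\le j\le s$, let $a_j=a/(s+1-j)$. Then $a_0=2$, $a_s=a$ and $1/a_j=1/a_{j+1}+1/a$. Summing over ordered index tuples $I$ of length $j$, define
$$\alpha_j^2=\sum_I\|\partial_IF(U)\|_{L^{a_j}}^2,\qquad \epsilon_j^2=\sum_I\|\partial_IF(U)-\partial_IF^*(U')\|_{L^{a_j}}^2 .$$
Derivatives of order $s$ are constant, so $\alpha_s\le1$ and $\epsilon_s=0$. By (F1) and Minkowski's inequality,
$$\|f(Y)-\mathbb Ef(Y)\|_{L^{a_j}}^2\le Cs\sum_i\|\partial_if(Y)\|_{L^{a_j}}^2 .$$
Apply this to $\partial_IF(U)$ and to $\partial_IF(U)-\partial_IF^*(U')$, viewed as functions of $Y$. The second function has mean zero by (3), and its derivative in $Y_i$ is
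$$(\tau_i'-\pi_i')(Y_i)\,\partial_{Ii}F(U)+\pi_i'(Y_i)\big(\partial_{Ii}F(U)-\partial_{Ii}F^*(U')\big). \tag{4}$$
Hölder's inequality gives
$$\alpha_j\le1+C\sqrt s\,\alpha_{j+1},\qquad \epsilon_j\le C\sqrt s\,(\theta\alpha_{j+1}+\epsilon_{j+1}).$$
Hence $\alpha_j\le(Cs)^s$ and $\epsilon_j\le\theta(Cs)^s$. By (4) with $I$ empty, the gradient error is at most $\theta\alpha_1+C\epsilon_1$. This is at most $\eta$ for $\theta=\eta(Cs)^{-s}$ with $C$ large.

*The size of $\tilde F$.* Its degree is at most $s\nu$. By the chain rule, $\nabla^j\tilde F$ is a sum over the partitions of $\{1,\dots,j\}$ into $r\le s$ blocks. There are at most $s^j$ such partitions.

Since $\pi$ acts coordinatewise, the term of a partition is supported on index tuples that are constant on each block. These correspond one-to-one to tuples $I$ of length $r$. The entry at $I$ is $\partial_IF^*(U')$ times $r$ derivatives of the $\pi_i$. By Hölder's inequality, the expectation of the term has Frobenius norm at most $(\alpha_r+\epsilon_r)\nu^{C\nu s}$. Therefore
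$$[\tilde F]_Y\le s^{s\nu}(Cs)^s\nu^{C\nu s},$$
and $s'=Cs\nu^2$ suffices. ∎

### A.2 Proof of Proposition 3.1

Normalize $[F]_{h(X)}=1$ and remove the layers of $h$ from last to first. The input of every layer is a $C$-Lipschitz function of $Z$.

An affine layer is absorbed into the polynomial exactly. If the current degree is $s_1$, this multiplies $[\,\cdot\,]$ by at most $(R')^{s_1}$. At an activation layer, suppose the current polynomial has degree at most $s_1$ and $[\,\cdot\,]\le e^{s_1}$. Apply Lemma A.2 with tolerance $c\eta e^{-s_1}$.

The earlier layers are $C$-Lipschitz, so for small $c$ the gradient errors in the variable $x$ add up to a small multiple of $\eta$. Means are preserved, so (F1) bounds the $L^2(p)$ error as well. We obtain $Q$ of some degree $m_1$ with $[Q]_X\le e^{m_1}$ and the required $H^1(p)$ error. In the analytic case, $m_1$ results from composing at most $\ell'$ polynomial bounds.

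Finally,
$$\mathbb E\,\partial^\alpha Q(X)=\partial^\alpha Q(0)+\sum_{\beta\ne0}\partial^{\alpha+\beta}Q(0)\,\mathbb EX^\beta/\beta!,$$
and $|\mathbb EX^\beta|\le(2dm_1)^{Cm_1}$ for $|\beta|\le m_1$. Downward induction on $|\alpha|$ bounds every coefficient of $Q$ by $(2dm_1)^{Cm_1^2}$. Thus $m=Cm_1^3$ gives the second inequality. ∎

### A.3 Proof of Theorem 3.2

We first find an encoder whose Jacobian on the support is close to $A$. In case (b), $\nabla\Psi\circ G=A$ already, and we put $\Psi_r=\Psi$.

In case (a), define a network $\mathcal B(z,y)$ as follows. Run $G$ on $z$, keeping the input $h$ of each activation layer. Then pass through the layers in reverse order. At an affine layer with matrix $W$, replace $y$ by $W^\top y$. At an activation layer, replace $y$ by $\tau(h+y)-\tau(h)$. Then $\mathcal B(z,0)=0$ and $\nabla_y\mathcal B(z,0)=K(z)^\top$. With $\lambda=R^{-2\ell}$, put
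$$\Psi_0=\Psi,\qquad \Psi_{r+1}(x)=\Psi_r(x)+\lambda\,\mathcal B\big(\Psi_r(x),\,x-G(\Psi_r(x))\big).$$
Each $\Psi_r$ is a network whose depth and norm bound depend only on $r,\ell,R$, and $\Psi_r\circ G=\mathrm{id}$. Since $K^\top=K^\top KA$,
$$\nabla\Psi_{r+1}\circ G-A=(I-\lambda K^\top K)(\nabla\Psi_r\circ G-A).$$
Hence $\|\nabla\Psi_r\circ G-A\|_{\rm op}\le Ce^{-cr}$ everywhere.

Let $F$ be the Hermite expansion of $f$ truncated at degree $s$. Parseval's identity gives
$$\|f-F\|_{H^1}\le2s^{-1/2}\|f\|_{H^2},\qquad \|\nabla F\|\le\|\nabla f\|,\qquad [F]_Z\le\sqrt{s!}\,\|f\| .$$
Take $s=\lceil C\eta^{-2}\rceil$ and $r=\lceil C\log(2/\eta)\rceil$. Apply Proposition 3.1 to $h=\Psi_r$ with tolerance $c\eta/\sqrt{s!}$. Since $h(X)=Z$ and $\nabla(F\circ h)\circ G=\nabla F\,(\nabla\Psi_r\circ G)$, the triangle inequality gives the theorem. In case (b) the depth of $h$ is fixed, so in the analytic case $m\le C\eta^{-C}$. ∎

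## B Proofs for Section 4.2

### B.1 Regularity of the drift

Call a $C^1$ matrix field $H$ on $\mathbb R^k$ *stable* if, at every point and for all constant vectors $v,w$,
$$\|H\|_{\rm op}\le C,\qquad \|\partial_vH\|_F\le C|v|,\qquad \|\nabla(Hw)\|_F\le C|w| .$$
By the product rule, a product of boundedly many stable fields is stable. So is the inverse of a stable field, if the inverse is bounded.

Let $h(z)$ be the input of an activation layer of $G$ in case (a), or of $\Psi$ evaluated at $G(z)$ in case (b). The field $H=\operatorname{diag}(\tau'(h))$ is stable, because
$$\partial_vH=\operatorname{diag}(\tau''(h)\odot\nabla h\,v),\qquad \nabla(Hw)=\operatorname{diag}(\tau''(h)\odot w)\nabla h .$$
Call these fields, and constant matrices of norm at most $R$, *elementary*. The field $\operatorname{diag}(\tau''(h))$ is stable for the same reason.

In case (a), $K$ is a product of elementary fields. In case (b), $A=K^{-1}$ is such a product. In both cases $K,\Sigma,A$, their transposes and each $\nabla h$ are therefore stable.

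Let $H$ be stable with $k$ rows. By (F2), every vector field $v$ satisfies
$$\|\mathsf d(Hv)\|\le C(\|v\|+\|\nabla v\|). \tag{5}$$
Write $\mathsf d(H)$ for the vector of divergences of the columns of $H$. For elementary $E$,
$$\mathsf d(HE)=E^\top\mathsf d(H)-\xi . \tag{6}$$
Here $\xi=0$ if $E$ is constant. Otherwise $\xi$ is the diagonal of the stable field $\operatorname{diag}(\tau''(h))\nabla h\,H$. In either case $\xi$ is $C$-Lipschitz.

**Lemma B.1.** *If $H$ is stable with $k$ rows and $\beta=\mathsf d(H)$, then for all $M\ge0$,*
$$\sum_i\mathbb E\,\beta_i^2\mathbf 1\{|\beta_i|>M\}\le Cke^{-cM}.$$

*Proof.* Let $u_i=He_i$ and $\omega_i=|u_i|^2+\|\nabla u_i\|_F^2$. Stability gives $\omega_i\le C$ and
$$\sum_i\omega_i=\|H\|_F^2+\sum_{a\le k}\|\partial_aH\|_F^2\le Ck .$$
Fix a constant $\lambda>0$ with $\lambda^2\omega_i\le1/4$. The maps $z\mapsto z\mp\lambda u_i(z)$ are diffeomorphisms, so a change of variables gives
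$$\mathbb E\Big[e^{\pm\lambda\langle u_i,z\rangle-\lambda^2|u_i|^2/2}\det(I\mp\lambda\nabla u_i)\Big]=1 .$$
For $\|J\|_F\le1/2$ we have $\log\det(I-J)\ge-\operatorname{tr}J-\|J\|_F^2$. Averaging over the two signs yields $\mathbb E[\cosh(\lambda\beta_i)e^{-\lambda^2\omega_i}]\le1$. Therefore
$$\mathbb E[\cosh(\lambda\beta_i)-1]\le2\,\mathbb E[1-e^{-\lambda^2\omega_i}]\le2\lambda^2\mathbb E\omega_i .$$
Sum over $i$ and use $t^2e^{\lambda|t|/2}\le C(\cosh\lambda t-1)$. ∎

**Lemma B.2.** *There is a constant $c_1>0$ such that for every $M\ge1$ the following hold.*

*(i) There is a function $e\ge e^{-M}$ with $\|e\|\le Ce^{-c_1M}\sqrt k$ such that, for all $z,z'$,*
$$|b(z)-b(z')|\le CM|z-z'|+Ce(z).$$

*(ii) There is a $CM$-Lipschitz field $b_M$ with $\|b-b_M\|\le Ce^{-c_1M}\sqrt k$.*

*Proof.* (i) In case (a), factor $K^\top K=E_1\cdots E_r$ into elementary fields and put $H_0=\Sigma$. In case (b), factor $\Sigma=AA^\top=E_1\cdots E_r$ and put $H_0=I$. Let $\beta^j=\mathsf d(H_0E_1\cdots E_j)$. In either case, one of $\beta^0,\beta^r$ equals $z$ and the other equals $-b$. Define
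$$e(z)=e^{-M}+\sum_j\Big(\sum_i\beta^j_i(z)^2\,\mathbf 1\{|\beta_i^j(z)|>M\}\Big)^{1/2}.$$
Lemma B.1 gives the bound on $\|e\|$.

Let $\Delta$ denote the value at $z'$ minus the value at $z$. By (6),
$$\Delta\beta^j=E_j(z')^\top\Delta\beta^{j-1}+(\Delta E_j)^\top\beta^{j-1}(z)-\Delta\xi_j .$$
The matrix $\Delta E_j$ is zero or diagonal. Its entries are bounded, and its Frobenius norm is at most $C|z-z'|$. Splitting the entries of $\beta^{j-1}(z)$ at level $M$ bounds the last two terms by $CM|z-z'|+Ce(z)$. Thus
$$\big|\Delta\beta^r-(E_1\cdots E_r)(z')^\top\Delta\beta^0\big|\le CM|z-z'|+Ce(z).$$
The product $E_1\cdots E_r$ and its inverse are bounded, which proves (i).

(ii) Attach to each $z$ the open ball of radius $e(z)/M$. For $i=0,1,\dots$ in turn, select a maximal set of points with $2^i\le e^Me(z)<2^{i+1}$ whose balls are disjoint from each other and from all balls selected earlier.

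Distinct selected points satisfy $e(z)\le M|z-z'|$. By (i), $b$ is $CM$-Lipschitz on the selected set. Let $b_M$ be a Kirszbraun extension of this restriction. By maximality, every $z$ is within $3e(z)/M$ of a selected point. Hence (i) gives $|b(z)-b_M(z)|\le Ce(z)$. ∎

### B.2 Proof of Lemma 4.2

We use a coupling by change of drift, as in [Wan11]. Let $Z_0'\sim\gamma_k$ be independent of everything else. On $[0,1)$, solve
$$dU_t=\sqrt2\,\frac{A(Z_t)-A(Z_t-(1-t)U_t)}{1-t}\,dB_t,\qquad U_0=Z_0-Z_0' .$$
The coefficient vanishes at $U=0$ and is $C$-Lipschitz in $U$ in Frobenius norm. Hence $\mathbb E|U_t|^2\le Ck$.

The process $Y_t=Z_t-(1-t)U_t$ goes from $Z_0'$ to $Z_1$. Since $AK=I$, it satisfies
$$dY_t=b(Y_t)\,dt+\sqrt2A(Y_t)\big(dB_t+K(Y_t)v_t\,dt/\sqrt2\big),\qquad v_t=U_t+b(Z_t)-b(Y_t).$$
Lemma B.2(i) with $M=1$ gives $\mathbb E|v_t|^2\le Ck$. Apply (F4) conditionally on the two starting points. By data processing,
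$$\mathbb E\,\mathrm{KL}\big(P_1(Z_0,\cdot)\,\|\,P_1(Z_0',\cdot)\big)\le Ck .$$
Convexity in the second argument gives $\mathbb E\,\mathrm{KL}(P_1(Z_0,\cdot)\|\gamma_k)\le Ck$. Since $\Sigma\succeq cI$, the log-Sobolev inequality makes this divergence decay at a constant exponential rate after time $1$. ∎

### B.3 Proof of Lemma 4.3

Let $m$ be given by Theorem 3.2 for the tolerance $\eta$. We choose $\delta$, $\eta$ and an auxiliary parameter $M\ge1$ at the end. For a function on $\mathbb R^d$, a bar denotes composition with $G$.

**Step 1: energy bounds.** The normal equations for $S$ are
$$\langle Q,\phi_{j+1}-\psi_j\rangle_\mu=\delta\langle\nabla Q,\nabla\psi_j\rangle_\mu\qquad(Q\in\mathcal P_m). \tag{7}$$
Taking $Q=\psi_j$, and averaging over the noise, gives
$$\|\phi_{j+1}\|_\mu^2=\|\psi_j\|_\mu^2+2\delta\|\nabla\psi_j\|_\mu^2+\|\phi_{j+1}-\psi_j\|_\mu^2 .$$
Since $w_j$ is independent of $\psi_j$, we also have
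$$\|\phi_j\|_\mu^2=\|\psi_j\|_\mu^2+2\rho^2\delta\|\nabla\psi_j\|_\mu^2 .$$
Each step is thus a contraction. Moreover $\|\phi_N\|_\mu^2=\|G\|^2+\kappa d\le Ck$ and $1-\rho^2\ge\delta^{1/4}$. Hence
$$\|\phi_j\|_\mu,\ \ \|\phi_{j+1}-\psi_j\|_\mu,\ \ \sqrt\delta\|\nabla\psi_j\|_\mu\ \le C\sqrt k,\qquad \sum_j\delta\|\nabla\psi_j\|_\mu^2\le Ck\delta^{-1/4}. \tag{8}$$

**Step 2: a Lipschitz version of the flow.** Let $M_j=Me^{a(T-t_j)}$, with the constant $a$ fixed below. Modify (2) by using the drift $b_{M_j}$ on $[t_j,t_{j+1}]$. Start the modified equation from $z$ at time $t_j$, and let $g_j(z)$ be the image under $G$ of its position at time $T$. We view $g_j$ as a map from $\mathbb R^k$ into the Hilbert space $\mathcal H_j$ of square-integrable $\mathbb R^d$-valued functions of the Brownian increments after $t_j$. The map $\bar\phi_j$ takes values in the same space.

Recall that $A$ is Lipschitz in Frobenius norm. Itô's formula and Gronwall's inequality give a constant $C_1$ with the following two properties.

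- The map $g_j$ is $\Lambda_j$-Lipschitz, where $\Lambda_j=C\exp(C_1\delta\sum_{i\ge j}M_i)$.
- If the true and modified equations both start from $Z_{t_j}$, their $L^2$ distance at time $t_{j+1}$ is at most $\delta e^{C_1\delta M_j}\|b-b_{M_j}\|$. This uses the stationarity of $Z_t$.

Take $a=4C_1/c_1$ and $\delta\le1/a$. Then
$$C_1\delta\sum_{i\ge j}M_i\le C_1(\delta+1/a)M_j\le c_1M_j/2 .$$
So every $g_j$ is $\Lambda$-Lipschitz with $\Lambda=C\exp(c_1Me^{aT}/2)$, which does not depend on $\delta$. Put $\Gamma_j=g_j(Z_{t_j})$, so that $\Gamma_N=G(Z_T)$. By Lemma B.2(ii),
$$\sum_j\|\Gamma_j-\Gamma_{j+1}\|\le C\sum_j\delta\Lambda_je^{-c_1M_j}\sqrt k\le CTe^{-c_1M/2}\sqrt k. \tag{9}$$
We will have $Te^{-c_1M/2}\le1$, so $\|g_j\|\le C\sqrt k$.

**Step 3: smoothing.** Let $O$ be the Ornstein–Uhlenbeck operator at time $\theta=\sqrt\delta$. That is, $Of(z)=\mathbb E[f(z')\mid z]$ with $z'\sim\mathsf N(e^{-\theta}z,(1-e^{-2\theta})I)$. It is a symmetric contraction, and
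$$\nabla Of=e^{-\theta}O\nabla f,\qquad \|\nabla Of\|\le\delta^{-1/4}\|f\|,\qquad \|Of-f\|\le\delta^{1/4}\|\nabla f\| .$$
These facts, Theorem 3.2, (5) and (7) extend to Hilbert-valued functions by expansion in an orthonormal basis.

Let $g$ be $\Lambda$-Lipschitz and let $H\in\{A,\Sigma\}$. Then $\|\nabla g\,H\|\le C\Lambda\sqrt k$. Also
$$O(\nabla g\,H)(z)-(\nabla Og)(z)H(z)=\mathbb E\big[\nabla g(z')\big(H(z')-e^{-\theta}H(z)\big)\mid z\big].$$
Since $\|\nabla g\|_{\rm op}\le\Lambda$ and $H$ is stable,
$$\|O(\nabla g\,H)-(\nabla Og)H\|\le C\Lambda\delta^{1/4}\sqrt k. \tag{10}$$
The spectral theorem gives $\|P_tf-f\|\le\sqrt t\,\|\nabla f\,A\|$ and $\|\nabla P_tf\,A\|\le\|\nabla f\,A\|$. Let $t\le\delta$. Integrating by parts and using (5), we obtain for every $v\in L^2$
$$|\langle\nabla(P_tg-g)H,\,Ov\rangle|\le C\Lambda\delta^{1/4}\sqrt k\,\|v\|,\qquad \|P_tOv-Ov\|\le C\delta^{1/4}\|v\|. \tag{11}$$

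We now show that the correlation $\mathcal C_j=\langle Og_j,\bar\phi_j\rangle$ changes little with $j$. Fix $j$ and write
$$g=g_{j+1},\qquad \psi=\psi_j,\qquad u=(\nabla\psi)\circ G,\qquad \mathcal I=\langle(\nabla Og)A,u\rangle .$$
Note that $\nabla\bar\psi=uK$ and $|\mathcal I|\le C\Lambda\sqrt k\|u\|$. We compare both $\mathcal C_{j+1}$ and $\mathcal C_j$ with $\langle Og,\bar\psi\rangle+\delta\mathcal I$.

**Step 4: the least-squares side.** We have $\|Og\|_{H^2}\le C\Lambda\delta^{-1/4}\sqrt k$. Let $Q$ be the approximation of $Og$ from Theorem 3.2. Subtracting (7) gives
$$\begin{aligned}\mathcal C_{j+1}-\langle Og,\bar\psi\rangle-\delta\mathcal I={}&\langle Og-\bar Q,\bar\phi_{j+1}-\bar\psi\rangle-\delta\langle(\nabla Og)A-(\nabla Q)\circ G,u\rangle\\&-\kappa\langle Q,\phi_{j+1}-\psi\rangle_{\gamma_d}+\kappa\delta\langle\nabla Q,\nabla\psi\rangle_{\gamma_d}.\end{aligned}$$
Now use (8), the inequality $\sqrt\kappa\|\cdot\|_{\gamma_d}\le\|\cdot\|_\mu$, and $\sqrt\kappa(2d)^m=\eta$. This gives
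$$|\mathcal C_{j+1}-\langle Og,\bar\psi\rangle-\delta\mathcal I|\le C\eta\Lambda\delta^{-1/4}k. \tag{12}$$

**Step 5: the diffusion side.** Shift time so that $t_j=0$. By the symmetry of $O$,
$$\mathcal C_j=\mathbb E\big\langle\Gamma_j,\ O\bar\psi(Z_0)+\rho\sqrt2\,(Ou)(Z_0)B_\delta\big\rangle .$$
Replacing $\Gamma_j$ by $\Gamma_{j+1}=g(Z_\delta)$ costs at most $C\sqrt k\|\Gamma_j-\Gamma_{j+1}\|$. The maps $g,\psi,u$ depend only on the noise after time $\delta$. Itô's formula for $P_{\delta-t}g(Z_t)$ gives
$$g(Z_\delta)=P_\delta g(Z_0)+\sqrt2\int_0^\delta(\nabla P_{\delta-t}g\,A)(Z_t)\,dB_t .$$
By the Itô isometry and reversibility, the expectation after the replacement equals
$$\langle g,O\bar\psi\rangle-e^{-\theta}\int_0^\delta\langle\nabla P_tg\,\Sigma,\,O(uK)\rangle\,dt+2\rho\int_0^\delta\langle\nabla P_{\delta-t}g\,A,\,P_tOu\rangle\,dt .$$
The first two terms here are $\langle P_\delta g,O\bar\psi\rangle$, written through the Dirichlet form.

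In each integrand, remove the operators $P$ using (11). Then move $O$ to the other side and apply (10). Since $\Sigma K^\top=A$, both integrands become $\mathcal I$, up to an error $C\Lambda\delta^{1/4}\sqrt k\|u\|$. Also $|2\rho-e^{-\theta}-1|\le3\delta^{1/4}$. Therefore
$$|\mathcal C_j-\langle Og,\bar\psi\rangle-\delta\mathcal I|\le C\sqrt k\|\Gamma_j-\Gamma_{j+1}\|+C\Lambda\delta^{5/4}\sqrt k\,\|\nabla\psi_j\|_\mu. \tag{13}$$

**Step 6: putting the bounds together.** By (8) and Cauchy–Schwarz, $\sum_j\delta\|\nabla\psi_j\|_\mu\le C\sqrt{Tk}\,\delta^{-1/8}$. Summing (12) and (13) and using (9) gives $|\mathcal C_N-\mathcal C_0|\le C\mathcal Ek$, where
$$\mathcal E=Te^{-c_1M/2}+\Lambda\sqrt T\delta^{1/8}+N\Lambda\eta\delta^{-1/4}.$$
At the two ends, Step 3 and (9) give
$$\big|\mathcal C_N-\|G\|^2\big|\le C\mathcal Ek,\qquad \big|\mathcal C_0-\mathbb E\langle G(Z_T),\bar\phi_0(Z_0)\rangle\big|\le C\mathcal Ek .$$
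By Step 1, $\|\bar\phi_0\|^2\le\|G\|^2+\kappa d\le\|G\|^2+\eta^2$. Expanding the square yields
$$\mathbb E|\bar\phi_0(Z_0)-G(Z_T)|^2\le C\mathcal Ek .$$
Choose first $M$, then $\delta=T/N$, and then $\eta$, so that each term of $\mathcal E$ is at most $c\varepsilon^2$. None of these choices depends on $k$, $d$ or the widths. ∎

For $T=C\log(2/\varepsilon)$, we can take $M=C\log(2/\varepsilon)$. Then $\Lambda$, $N$ and $1/\eta$ are at most $\exp((2/\varepsilon)^C)$. The last sentence of Theorem 3.2 gives the bound on $D$ in Theorem 4.1.

### B.4 Proof of Lemma 4.4

Expand $f\in\mathcal P_m$ in the orthonormal Hermite basis. Its coefficient vector has norm $\|f\|_{\gamma_d}\le\kappa^{-1/2}\|f\|_\mu$. There are at most $(2d)^m$ basis elements. They and their first derivatives have fourth moments at most $(2dm)^{Cm}$ under $p$. By Chebyshev's inequality and a union bound, with probability at least $0.99$, all $f,f'\in\mathcal P_m$ and all $i$ satisfy
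$$|(\mathbb E_{\hat p^n}-\mathbb E_p)ff'|,\ \ |(\mathbb E_{\hat p^n}-\mathbb E_p)\langle\nabla f,\nabla f'\rangle|\le\zeta\|f\|_\mu\|f'\|_\mu,\qquad |(\mathbb E_{\hat p^n}-\mathbb E_p)\partial_if|\le\zeta\|f\|_\mu. \tag{14}$$

Let $f=\hat S\phi-S\phi$ and $r^2=\|f\|_\mu^2+\delta\|\nabla f\|_\mu^2$. Test both sets of normal equations against $f$ and subtract. This gives
$$r\le\zeta(2\|\hat S\phi\|_\mu+\|\phi\|_\mu)\le\zeta(3\|\phi\|_\mu+2r),$$
so $r\le6\zeta\|\phi\|_\mu$. Hence $\hat V$ and $V$ differ by at most $9\zeta$ as operators from $\mathcal P_m\subset L^2(\mu)$ to $L^2(\mu\otimes\gamma_d)$. Since $V$ is a contraction,
$$\|\hat\phi_0-\phi_0\|_\mu\le\big((1+9\zeta)^N-1\big)\|\phi_N\|_\mu\le CN\zeta\sqrt k .\qquad∎$$

## C Proofs for Section 4.3

### C.1 Proof of Theorem 4.5

Let $u=(\nabla\log p)^\top$. By (F2), $u\circ G=-\mathsf d(A)$, so $\|u_i\|_p\le C$ by (5). By Itô's formula, $X_t=G(Z_t)$ solves $dX_t=u(X_t)\,dt+\sqrt2\,dB_t$. Put $T=C\log(2d/\varepsilon)$ and $\eta=c\varepsilon/\sqrt{dT}$.

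*Approximating the score.* Apply (6) to the elementary factors of $A$. This expresses $\mathsf d(A)$ as a polynomial of bounded degree in $z$, the values $\tau'(h)$ and $\tau''(h)$, and the entries of $K$. The matrix $K$ enters only through the terms $\xi$, and linearly. With $\lambda=R^{-2\ell}$,
$$K=\lambda\sum_{r\ge0}(I-\lambda A^\top A)^rA^\top .$$
Truncating this series after $C\log(2d/\eta)$ terms changes $u$ by at most $\eta/2$ everywhere.

So each $u_i$ is within $\eta/2$ of a polynomial $F$ of degree $s\le C\log(2d/\eta)$ in the variables $\Psi(x),\tau'(h),\tau''(h)$. Together these variables are the output of an analytic $(C,C)$-network in $x$. There are at most $(2d)^C$ of them, and each is bounded or standard Gaussian. The coefficients of $F$ are at most $(2d)^{Cs}$, so $[F]\le(2ds)^{Cs}$. Proposition 3.1 now gives $m\le C\log^C(2d/\varepsilon)$ and $Q_i\in\mathcal P_m$ with
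$$\|Q_i-u_i\|_p\le\eta,\qquad \|Q_i\|_{\gamma_d}\le(2d)^m .$$

*Estimating the score.* Take $\kappa=\eta^2(2d)^{-2m}$, and let $\hat u_i$ minimize $\|f\|_{\hat\mu}^2+2\mathbb E_{\hat p^n}\partial_if$ over $f\in\mathcal P_m$. Up to an additive constant, the population objective is $\|f-u_i\|_p^2+\kappa\|f\|_{\gamma_d}^2$. Its value at $Q_i$ is at most $2\eta^2$.

On the event (14) with $\zeta=\eta$, the normal equations show that the empirical and population minimizers differ by at most $C\eta$ in $L^2(\mu)$. Hence
$$\|\hat u-u\|_p^2\le Cd\eta^2,\qquad \|\nabla\hat u\|_p^2\le(2dm)^{Cm}/\kappa .$$

*Sampling.* Start from a fresh sample $x_0$ and iterate $y\mapsto y+\delta\hat u(y)+\sqrt{2\delta}\,w$ for $T/\delta$ steps, with independent $w\sim\gamma_d$. Call the resulting law $q$. Reversibility gives $\mathbb E|\hat u(X_t)-\hat u(X_0)|^2\le2t\|\nabla\hat u\|_p^2$. Apply (F4) to each step and use the chain rule for the KL divergence:
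$$\mathbb E_{x_0}\mathrm{KL}\big(\mathrm{Law}(X_T\mid X_0=x_0)\,\|\,q\big)\le T\big(\|\hat u-u\|_p^2+\delta\|\nabla\hat u\|_p^2\big).$$
This is at most $10^{-4}\varepsilon^2$ for a quasi-polynomially small $\delta$. By Lemma 4.2, the same bound holds for the expected divergence of $\mathrm{Law}(X_T\mid X_0=x_0)$ from $p$. Pinsker's and Markov's inequalities finish the proof. ∎

### C.2 Proof of Proposition 4.6

For a law $\nu$ on $\mathbb R$ and a unit vector $v$, let $p_v$ be the product of $\nu$ along $v$ and the standard Gaussian on $v^\perp$. We use the following result of [DKS17], in the form stated in [CLL22, Section 2].

> Suppose $\nu$ matches the first $s$ moments of $\gamma_1$, $\chi^2(\nu,\gamma_1)\le1$ and $d\ge s^C$. Suppose also that $\mathrm{TV}(p_v,p_{v'})>2\varepsilon$ whenever $|\langle v,v'\rangle|\le1/2$. Then learning $p_v$ to total variation error $\varepsilon$ requires $d^{s+1}$ statistical queries, or a query of tolerance $d^{-\Omega(s)}$.

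Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$H(t)=\frac{c}{s!}\,\frac{d^s}{dt^s}e^{-t^2},\qquad r(t)=\frac1{10(1+|t|)} .$$
For a small absolute constant $c$, Cauchy's estimate gives $|H(t)/\varphi(t)|\le r(t)/2$ on the strip $|\operatorname{Im}t|\le1$. By Rouché's theorem, the equation
$$\int_0^ye^{-tx-x^2/2}\,dx=H(t)/\varphi(t)$$
has exactly one root $y(t)$ with $|y(t)|<r(t)$. This root is holomorphic in $t$ and real for real $t$.

Put $\tau(t)=t+y(t)$. Then $\Phi\circ\tau=\Phi+H$, and Cauchy's estimate gives $|y^{(j)}|\le j!/10$ on $\mathbb R$. So $\tau$ is an analytic activation with $\tau'\in[0.9,1.1]$. Let $\nu$ be the image of $\gamma_1$ under $\tau^{-1}$. Then $p_v$ satisfies Assumption 1(b) with $\ell=R=2$: its encoder is a rotation followed by $\tau$ on one coordinate.

The density of $\nu$ is $\varphi+H'=(\varphi\circ\tau)\tau'\le2\varphi$, so $\chi^2(\nu,\gamma_1)\le1$. Integration by parts shows that $\nu$ matches $s$ Gaussian moments, and that its moment of order $s+1$ has absolute value $c\sqrt\pi(s+1)$.

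Under $p_{v'}$, the expectation of $\langle v,x\rangle^{s+1}$ is $\langle v,v'\rangle^{s+1}$ times its expectation under $p_v$. If $|\langle v,v'\rangle|\le1/2$, the two expectations therefore differ by at least $c$. The second moments of this statistic are at most $2(2s+1)!!$. Cauchy–Schwarz then gives $\mathrm{TV}(p_v,p_{v'})\ge s^{-Cs}$, and the quoted result applies. ∎
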